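\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\h}{\widehat}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\sK}{\mathsf{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemmaagain}{Lemma~\ref{lem:chernoff}}
\newtheorem*{theoremagain}{Theorem~\ref{th:main}}

\title{Fast Rates for Voted Kernels by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  This paper gives a short, elementary proof of the fast-rate margin
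  bound of Cortes, Goyal, Kuznetsov and Mohri for Voted Kernel
  Regularization. The original argument combines Talagrand's
  concentration inequality with symmetrization, a rescaled loss class
  and a fixed-point equation. We replace all four by a Chernoff bound
  for a family of functions, which we prove in half a page from the
  convexity of the supremum. The resulting guarantee meets the stated
  constants, holds for all values of the trade-off parameter $K$ at
  once, and saves a factor of $K$ in the complexity term.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A voting classifier may draw its voters from families
$H_1, \ldots, H_p$ of very different complexities, for example those
generated by polynomial kernels of increasing degree.
\citet{CMS14} showed that its error is controlled by the average of
the Rademacher complexities of these families, weighted by the share
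of the vote that each receives. A rich family is therefore affordable
as long as it carries little weight.

For a sample of size $m$, the remaining terms of that bound decay as
$1/\sqrt{m}$, up to logarithms. The main theorem of
\citet[Theorem~2]{CGKM15} reduces them to $O(\log m / m)$, in exchange
for a factor $K/(K-1)$ on the empirical margin error. Its proof has
two layers. The outer one approximates the classifier by a random
average of a few voters. The inner one is a local Rademacher analysis:
each loss function is rescaled according to its mean and a radius $r$;
the rescaled class is controlled by Theorem~2.1 of \citet{BBM05},
which rests on symmetrization and on Talagrand's inequality
\citep{Talagrand96,Bousquet02}; a fixed-point equation is solved for
$r$; and a lemma of \citet{BBM02} undoes the rescaling.

This paper shows that the inner layer can be replaced by a short
induction. The usual proof of the multiplicative Chernoff bound
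integrates out one sample point at a time. The same can be done under
a supremum, provided that each point is traded for one term of a
Rademacher sum. No variance is computed and no class is localized. The
only concentration result that we import is Hoeffding's inequality for
a sum of real random variables, which the outer layer needs in either
proof. That layer is not ours: it is Maurey's sampling argument, as
used for margins by \citet{SFBL98} and adapted to several families by
\citet{CMS14}.

We are not aware of another proof of the theorem. Fast rates for
voting classifiers are known for a finite base family
\citep{Breiman99,GZ13,LS25} and for one of finite VC-dimension
\citep{HL25,Hogsgaard26}, and \citet{CMSu20} give relative deviation
margin bounds for general hypothesis sets. These results measure the
complexity of a single class and are not stated in terms of the
weighted average considered here.

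Closest in purpose to our inequality is the work of \citet{KRV22}, who
also substitute an exponential moment bound for Talagrand's
inequality. Theirs concerns offset multiplier processes and is derived
from an exponential Efron--Stein inequality. \citet{Panchenko03}
derives a form of Talagrand's inequality from concentration on the
discrete cube. The supremum that we bound is that of a shifted
empirical process, for which \citet{ZH16} prove symmetrization
inequalities. Its coefficients are those of the PAC-Bayesian bound of
\citet{Catoni07}, which \citet{YSR19} relate to shifted Rademacher
processes. Our induction runs along conditional Rademacher averages,
which serve as potentials in online learning \citep{RSS12}. Treating
one coordinate at a time is classical, both for the contraction lemma
\citep{LT91,MZ03} and for the concentration of convex functions
\citep{Maurey91}. What we believe to be new is the induction step,
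inequality~\eqref{eq:step}, and the bound that it yields.

Section~\ref{sec:prelims} sets up the notation.
Section~\ref{sec:chernoff} states the uniform Chernoff bound, and
Section~\ref{sec:guarantees} states the theorem of \citet{CGKM15}
along with the sharper form that we prove. Complete proofs are in
Appendix~\ref{sec:proofs}. Appendix~\ref{sec:conventions} shows that
two conventions left implicit in the original statement are necessary.

\section{Preliminaries}
\label{sec:prelims}

Let $\cD$ be a distribution on $\cZ = \cX \times \{-1, +1\}$ and let
$S = (z_1, \ldots, z_m) \sim \cD^m$, with $z_i = (x_i, y_i)$. For a
function $\ell$ on $\cZ$, we write $P\ell$ for its mean under $\cD$
and $P_S \ell$ for its average over $S$. The error and the empirical
margin error of $f \colon \cX \to \Rset$ are
\[
R(f) = P\, 1_{y f(x) \leq 0}, \qquad
\h R_{S, \rho}(f) = P_S\, 1_{y f(x) \leq \rho}.
\]
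The Rademacher complexity of a non-empty, uniformly bounded family
$\cL$ of functions on $\cZ$ is
\[
\R_m(\cL) = \frac{1}{m} \E \bigg[ \sup_{\ell \in \cL}
\sum_{i = 1}^m \sigma_i \ell(z_i) \bigg] \geq 0,
\]
where the $\sigma_i$ are independent uniform signs, independent of
$S$. Functions on $\cX$ are viewed as functions on $\cZ$. As is
customary, all functions and suprema are assumed measurable.

Throughout, $H_1, \ldots, H_p$ are non-empty families of functions
from $\cX$ to $[-1, 1]$, and $\cF = \conv(\bigcup_k H_k)$. An element
of $\cF$ is written $f = \sum_{t = 1}^T \alpha_t h_t$, with
$h_t \in H_{k_t}$, $\alpha_t \geq 0$ and $\sum_t \alpha_t = 1$. Voted
Kernel Regularization is the case
$H_k = \{\pm \sK_k(\cdot, x') \colon x' \in \cX\}$ for kernels
$\sK_k$, but this structure will play no role.

We will use two textbook facts. The first is the inequality of
\citet{Hoeffding63}: if $A$ is the average of $n$ independent random
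variables with values in $[-1, 1]$ and $s > 0$, then each of the events
$A - \E[A] \geq s$ and $A - \E[A] \leq -s$ has probability at most
$e^{-n s^2/2}$. The second is the contraction lemma
\citep{LT91,MZ03}: if $\phi \colon \Rset \to \Rset$ is
$\gamma$-Lipschitz and $G$ is a uniformly bounded family of functions
on $\cX$, then
\begin{equation}
\label{eq:contraction}
\R_m\big(\{(x, y) \mapsto \phi(y g(x)) \colon g \in G\}\big)
\leq \gamma\, \R_m(G).
\end{equation}
Its standard proof is brief. For bounded $a, b \colon G \to \Rset$,
\begin{align*}
\sup_G (a + \phi \circ b) + \sup_G (a - \phi \circ b)
& \leq \sup_{g, g'} \big( a(g) + a(g') + \gamma |b(g) - b(g')| \big) \\
& = \sup_G (a + \gamma b) + \sup_G (a - \gamma b).
\end{align*}
Thus the terms $\sigma_i \phi(y_i g(x_i))$ can be replaced in turn by
$\gamma \sigma_i y_i g(x_i)$, and the $\sigma_i y_i$ are again
independent uniform signs.

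\section{The Uniform Chernoff Bound}
\label{sec:chernoff}

This section states the inequality that takes the place of the local
analysis. For $\theta \in (0, 1)$, let
\[
c(\theta) = \frac{1}{\theta} \log \frac{1}{1 - \theta}
= 1 + \frac{\theta}{2} + \frac{\theta^2}{3} + \cdots.
\]
The series shows that $c$ is increasing and that
$1 \leq c(\theta) \leq 1/(1 - \theta)$.

\begin{lemma}
\label{lem:chernoff}
Let $\cL$ be a non-empty family of functions from $\cZ$ to $[0, 1]$,
let $\theta \in (0, 1)$, and set $\lambda = \log \frac{1}{1 - \theta}$.
Then
\begin{equation}
\label{eq:mgf}
\E_S \exp \Big( m \sup_{\ell \in \cL}
(\theta P \ell - \lambda P_S \ell) \Big)
\leq \exp \big( (\theta + \lambda)\, m\, \R_m(\cL) \big).
\end{equation}
In particular, for $\delta > 0$, with probability at least
$1 - \delta$, every $\ell \in \cL$ satisfies
\begin{equation}
\label{eq:tail}
P \ell \leq c(\theta) P_S \ell + (1 + c(\theta))\, \R_m(\cL)
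+ \frac{\log \frac{1}{\delta}}{\theta m}.
\end{equation}
\end{lemma}

When $\cL$ has a single element, $\R_m(\cL) = 0$ and \eqref{eq:mgf} is
the multiplicative Chernoff bound. To first order as $\theta \to 0$,
it is the symmetrization inequality
$\E \sup_\ell (P\ell - P_S \ell) \leq 2 \R_m(\cL)$. The proof, in
Appendix~\ref{sec:proofs}, carries out these two arguments in a single
step. It applies Chernoff's estimate $e^{-\lambda v} \leq 1 - \theta v$
to the amount $v \in [0, 1]$ by which one sample point lowers an
expected supremum, suitably normalized.

\section{Learning Guarantees}
\label{sec:guarantees}

We now turn to voting classifiers. Given $p > 1$, $\rho > 0$ and
$K > 1$, define
\[
B_K = \frac{40 K \log p}{\rho^2 m}, \qquad
L_K = \max \bigg\{ 0,\ \log \frac{1 + \frac{K}{K - 1}}{B_K} \bigg\}.
\]
In this notation, the result of \citet{CGKM15} reads as follows.

\begin{theorem}[Cortes, Goyal, Kuznetsov and Mohri]
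\label{th:source}
Let $p > 1$, $\rho > 0$ and $\delta \in (0, 1)$. With probability at
least $1 - \delta$, every $f = \sum_t \alpha_t h_t \in \cF$ and every
$K > 1$ satisfy
\begin{multline*}
R(f) - \frac{K}{K - 1} \h R_{S, \rho}(f)
\leq \frac{6K}{\rho} \sum_{t = 1}^T \alpha_t \R_m(H_{k_t}) \\
+ \frac{40 K \log p}{\rho^2 m}
+ 5K \frac{\log \frac{2}{\delta}}{m}
+ 5K \bigg\lceil \frac{8 L_K}{\rho^2} \bigg\rceil \frac{\log p}{m}.
\end{multline*}
\end{theorem}

Two conventions of the original proof are made explicit here. The
voters take values in $[-1, 1]$, as its use of Hoeffding's inequality
requires. The ceiling, which there counts sampled voters, is not
allowed to be negative; it agrees with the printed one whenever the
latter is non-negative. The statement is false if either convention is
dropped (Appendix~\ref{sec:conventions}). We prove the following
stronger bound.

\begin{theorem}
\label{th:main}
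Let $p > 1$, $\rho > 0$ and $\delta \in (0, 1)$. With probability at
least $1 - \delta$, every $f = \sum_t \alpha_t h_t \in \cF$ and every
$K > 1$ satisfy
\begin{equation}
\label{eq:main}
R(f) - \frac{K}{K - 1} \h R_{S, \rho}(f)
\leq \frac{6}{\rho} \sum_{t = 1}^T \alpha_t \R_m(H_{k_t})
+ B_K (1 + L_K) + 3K \frac{\log \frac{2}{\delta}}{m}.
\end{equation}
\end{theorem}

Theorem~\ref{th:source} follows term by term, because
$B_K L_K = 5K \frac{8 L_K}{\rho^2} \frac{\log p}{m}$. Choosing $K = 2$
gives the fast rate
\[
R(f) \leq 2 \h R_{S, \rho}(f)
+ \frac{6}{\rho} \sum_{t = 1}^T \alpha_t \R_m(H_{k_t})
+ O \bigg( \frac{\log p}{\rho^2 m}
\log \Big( e + \frac{\rho^2 m}{\log p} \Big)
+ \frac{\log \frac{2}{\delta}}{m} \bigg).
\]

To prove Theorem~\ref{th:main}, we apply \eqref{eq:tail} with $\theta$
close to $1/K$ to a ramp loss of averages of $n$ voters, and then take
the expectation over voters drawn according to the weights $\alpha_t$.
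The particular numbers used in Appendix~\ref{sec:proofs} serve only to
meet the constants $6$ and $40$ of Theorem~\ref{th:source}.

\section{Conclusion}
\label{sec:conclusion}

We derived the fast-rate guarantee for Voted Kernel Regularization
from convexity and Hoeffding's inequality, with no concentration
theorem for empirical processes and no localization. The proof also
shows that the weighted complexity term, on which the regularizer of
the algorithm is modeled, need not grow as the coefficient of the
empirical margin error approaches one.

\newpage
\appendix

\section{Proofs of Learning Guarantees}
\label{sec:proofs}

\begin{lemmaagain}
Let $\cL$ be a non-empty family of functions from $\cZ$ to $[0, 1]$,
let $\theta \in (0, 1)$, and set $\lambda = \log \frac{1}{1 - \theta}$.
Then
\[
\E_S \exp \Big( m \sup_{\ell \in \cL}
(\theta P \ell - \lambda P_S \ell) \Big)
\leq \exp \big( (\theta + \lambda)\, m\, \R_m(\cL) \big).
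\]
In particular, for $\delta > 0$, with probability at least
$1 - \delta$, every $\ell \in \cL$ satisfies \eqref{eq:tail}.
\end{lemmaagain}

\begin{proof}
Let $C = \theta + \lambda$ and note that $C \geq 2\theta$. We regard
$P \colon \ell \mapsto P\ell$ and $e_z \colon \ell \mapsto \ell(z)$ as
functions from $\cL$ to $[0, 1]$. For $j \geq 0$ and a bounded function
$a \colon \cL \to \Rset$, define
\[
\Psi_j(a) = \E \bigg[ \sup_{\ell \in \cL} \Big( a(\ell)
+ C \sum_{i = 1}^j \sigma_i \ell(z'_i) \Big) \bigg],
\]
where the expectation is over independent uniform signs $\sigma_i$ and
fresh independent points $z'_i \sim \cD$. Like the supremum, $\Psi_j$
is convex and non-decreasing, and $\Psi_j(a + s) = \Psi_j(a) + s$ for
constants $s$. Fix $j$ and $a$. By these three properties, the
increments
\[
u(z) = \frac{\Psi_j(a + C e_z) - \Psi_j(a)}{C}, \qquad
v(z) = \frac{\Psi_j(a) - \Psi_j(a - C e_z)}{C}
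\]
satisfy $0 \leq v \leq u \leq 1$. Conditioning on
$(\sigma_{j + 1}, z'_{j + 1})$ shows that
\[
\Psi_{j + 1}(a) = \Psi_j(a) + \frac{C}{2} (Pu - Pv).
\]
Next, we have the convex combination
\[
a + \theta P - \lambda e_z
= \frac{\theta}{C} \E_{z' \sim \cD} [a + C e_{z'}]
+ \frac{\lambda}{C} (a - C e_z).
\]
Since the supremum of an average is at most the average of the
suprema, it follows that
\[
\Psi_j(a + \theta P - \lambda e_z)
\leq \Psi_j(a) + \theta Pu - \lambda v(z).
\]
As $v$ takes values in $[0, 1]$, we have
$e^{-\lambda v} = (1 - \theta)^v \leq 1 - \theta v$, and hence
$P e^{-\lambda v} \leq e^{-\theta Pv}$. Using $\theta \leq C/2$ and
$Pu \geq Pv$, we obtain
\begin{equation}
\label{eq:step}
\E_{z \sim \cD} e^{\Psi_j(a + \theta P - \lambda e_z)}
\leq e^{\Psi_j(a) + \theta (Pu - Pv)}
\leq e^{\Psi_{j + 1}(a)}.
\end{equation}
Now let $a_i = \sum_{s = 1}^i (\theta P - \lambda e_{z_s})$.
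Integrating out $z_m, z_{m - 1}, \ldots, z_1$ in turn with
\eqref{eq:step} gives
\[
\E e^{\Psi_0(a_m)} \leq \E e^{\Psi_1(a_{m - 1})} \leq \cdots
\leq e^{\Psi_m(0)} = e^{C m \R_m(\cL)},
\]
which is \eqref{eq:mgf}. By Markov's inequality,
$\Psi_0(a_m) \leq C m \R_m(\cL) + \log \frac{1}{\delta}$ with
probability at least $1 - \delta$. Dividing by $\theta m$ gives
\eqref{eq:tail}.
\end{proof}

\begin{theoremagain}
Let $p > 1$, $\rho > 0$ and $\delta \in (0, 1)$. With probability at
least $1 - \delta$, every $f = \sum_t \alpha_t h_t \in \cF$ and every
$K > 1$ satisfy
\[
R(f) - \frac{K}{K - 1} \h R_{S, \rho}(f)
\leq \frac{6}{\rho} \sum_{t = 1}^T \alpha_t \R_m(H_{k_t})
+ B_K (1 + L_K) + 3K \frac{\log \frac{2}{\delta}}{m}.
\]
\end{theoremagain}

\begin{proof}
If $\rho \geq 1$, then $\h R_{S, \rho}(f) = 1$. If $L_K \leq 1$, then
$B_K (1 + L_K) \geq 2 e^{-L_K} (1 + L_K) \geq 4/e > 1$. In both cases
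the bound holds for every sample, so we assume $\rho < 1$ and consider
only those $K > 1$ for which $L_K > 1$.

\smallskip
\emph{Parameters.}
Let $n(K) = \lceil 27 L_K / \rho^2 \rceil \leq 28 L_K / \rho^2$. For a
single $K$ we could take $\theta = 0.7/K$. To cover all $K$ at once,
set $\theta_n = \sup \{0.7/K \colon n(K) = n\}$ for each $n$ in the
range of $n(\cdot)$. If $K' < K$ and $n(K') = n(K)$, then
$\log (K/K') \leq L_{K'} - L_K < 1/27$, so $0.7/K' \leq 1/K$. Thus
$0.7/K \leq \theta_n \leq \min\{0.7, 1/K\}$ whenever $n = n(K)$. Since
$c(0.7) = 1.719\ldots < 19/11$, this gives
\begin{equation}
\label{eq:params}
\frac{1}{\theta_n} \leq \frac{K}{0.7}, \qquad
c(\theta_n) \leq \frac{K}{K - 1}, \qquad
\frac{11}{5} \big(1 + c(\theta_n)\big) \leq 6.
\end{equation}

\smallskip
\emph{Averages of $n$ voters.}
Let $\phi$ be equal to $1$ on $(-\infty, 3\rho/11]$, equal to $0$ on
$[8\rho/11, \infty)$, and affine in between. It is
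$\frac{11}{5\rho}$-Lipschitz. Write $\ell_g(x, y) = \phi(y g(x))$. For
a tuple $\N = (N_1, \ldots, N_p)$ of non-negative integers whose sum
$n = |\N|$ is in the range of $n(\cdot)$, let
\[
G_\N = \bigg\{ \frac{1}{n} \sum_{k = 1}^p \sum_{j = 1}^{N_k} h_{k, j}
\colon h_{k, j} \in H_k \bigg\}.
\]
The $h_{k, j}$ vary independently, so
$\R_m(G_\N) = \sum_k \frac{N_k}{n} \R_m(H_k)$. Apply \eqref{eq:tail} to
$\{\ell_g \colon g \in G_\N\}$ with parameter $\theta_n$ and failure
probability $\delta p^{-n}/4$. These probabilities add up to at most
$\delta$, because $\sum_\N p^{-|\N|} \leq (1 - 1/p)^{-p} \leq 4$. By
\eqref{eq:contraction} and \eqref{eq:params}, with probability at least
$1 - \delta$, all such $\N$ and all $g \in G_\N$ satisfy
\begin{equation}
\label{eq:g}
P \ell_g \leq c(\theta_n) P_S \ell_g
+ \frac{6}{\rho} \sum_{k = 1}^p \frac{N_k}{n} \R_m(H_k)
+ \frac{n \log p + \log \frac{4}{\delta}}{\theta_n m}.
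\end{equation}

\smallskip
\emph{Sampling.}
Fix a sample for which this holds. Given $f$ and $K$, let $n = n(K)$,
draw indices $t_1, \ldots, t_n$ independently according to the weights
$\alpha_t$, and set $g = \frac{1}{n} \sum_i h_{t_i}$. Then
$g \in G_\N$, where $N_k$ is the number of $i$ with $k_{t_i} = k$, and
$\E[N_k/n] = \sum_{t \colon k_t = k} \alpha_t$. For each $(x, y)$,
Hoeffding's inequality shows that $y g(x)$ deviates from its mean
$y f(x)$ by $3\rho/11$ or more in a given direction with probability
at most $e^{-9 n \rho^2/242} \leq e^{-n \rho^2/27} \leq e^{-L_K}$.
Therefore
\[
1_{y f(x) \leq 0} - e^{-L_K} \leq \E_g [\ell_g(x, y)]
\leq 1_{y f(x) \leq \rho} + e^{-L_K}.
\]
Taking the expectation of \eqref{eq:g} over the indices and using
\eqref{eq:params}, we find
\begin{multline*}
R(f) - \frac{K}{K - 1} \h R_{S, \rho}(f)
\leq \frac{6}{\rho} \sum_{t = 1}^T \alpha_t \R_m(H_{k_t}) \\
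+ \Big(1 + \frac{K}{K - 1}\Big) e^{-L_K}
+ \frac{K n \log p}{0.7\, m}
+ \frac{K \log \frac{4}{\delta}}{0.7\, m}.
\end{multline*}
On the last line, the first term equals $B_K$. The second is at most
$B_K L_K$, since $n \leq 28 L_K/\rho^2$. The third is at most
$\frac{3K}{m} \log \frac{2}{\delta}$, since
$\log \frac{4}{\delta} \leq 2 \log \frac{2}{\delta}$. This proves
\eqref{eq:main}.
\end{proof}

\section{Necessity of the Conventions}
\label{sec:conventions}

This appendix is not needed for the proofs. It checks that neither
convention of Section~\ref{sec:guarantees} can be removed from
Theorem~\ref{th:source}.

Suppose first that the logarithm defining $L_K$ is not truncated at
zero. As $K \to \infty$ with everything else fixed, the ceiling term
is asymptotic to a negative multiple of $K \log K$, while the other
terms on the right are $O(K)$. The left-hand side is at least
$-K/(K - 1)$, so for large $K$ the inequality fails on every sample.

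Suppose next that the voters may leave $[-1, 1]$. Let $p = m^2$, let
$x$ be uniform on $\cX = \{1, \ldots, p\}$, and let all labels be
$+1$. For the positive semi-definite kernels
$\sK_k(x, x') = 2m\, 1_{x = x' = k}$, we have
$\R_m(H_k) \leq 2m/p = 2/m$. The function
$f = \frac{1}{m} \sum_i \sK_{x_i}(\cdot, x_i) \in \cF$ is at least $2$
on the sample and vanishes elsewhere. With $\rho = 1$, $K = 2$ and
$\delta = 1/2$, the left-hand side in Theorem~\ref{th:source} is at
least $1 - 1/m$, whereas the right-hand side is $O(\log^2 m / m)$.

Voters with values in $[-M, M]$ are covered by rescaling:
Theorem~\ref{th:main} then holds with $\rho/M$ in place of $\rho$ in
the definition of $B_K$.

\end{document}
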